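# Stability of Graph Cut Clustering: Normalized Cut Can Hide a Tie, Ratio Cut Cannot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ben-David, Pál and Simon proved that k-means clustering is stable on a finitely supported distribution exactly when the optimal clustering is unique. They expected the result to extend to other risk functions. We show that it does not extend to the normalized cut, even with the Gaussian similarity. For every $k\ge3$ we construct a finitely supported distribution in a Euclidean space that has exactly two optimal $k$-clusterings, and on which every algorithm that minimizes the normalized cut of the empirical distribution is stable. The Hamming distance between the two clusterings can be made arbitrarily close to $1-1/(k-1)$. For the ratio cut we rule out such examples on finite supports, whatever the similarity. Two optimal clusterings either have the same risk function, or each beats the other on large samples with probability bounded below by an absolute constant.

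## 1 Introduction

A clustering method is stable if it returns nearly the same answer on two large independent samples. Stability is often taken as evidence that the answer is determined by the data. The least one could ask of such evidence is that the distribution have no second, quite different, clustering of exactly the same quality.

Ben-David, von Luxburg and Pál [1] conjectured that stability does guarantee this for risk-minimizing algorithms. They showed that a unique optimum gives stability and that optima exchanged by a symmetry give instability. Ben-David, Pál and Simon [2] removed the symmetry assumption for k-means on finite supports, and expressed the belief that their theorem generalizes to other risks. Through the feature map, it already covers kernel k-means with the Gaussian kernel.

The natural next candidates are the two standard graph cut objectives, the normalized cut [10] and the ratio cut [4]. The normalized cut looks especially promising, since it can be written as a weighted kernel k-means objective [3]. Our main result is that the conjecture is nevertheless false for the normalized cut with the Gaussian similarity, for every $k\ge3$. For the ratio cut it is true on finite supports, unless all the optimal clusterings have the same risk function.

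A small example shows how a tie can go unnoticed. Take four points with probabilities $(\frac14,\frac14,\frac16,\frac13)$. Let $\phi=(1,-1,0,0)$, and use the similarity $1-\phi(x)\phi(x')/2$. For weights $w$, put $\phi_w(A)=\sum_{x\in A}w_x\phi(x)$. The normalized cut of $\{A,B\}$ equals

$$1+\frac{\big(w(A)\phi_w(B)-w(B)\phi_w(A)\big)^2}{2\operatorname{vol}_w(A)\operatorname{vol}_w(B)} .$$

The optimal choices are $A=\{3\}$, $\{4\}$ and $\{3,4\}$. On a large sample with $w_1\ne w_2$, the lightest of them is strictly best, so the algorithm is stable. This example is degenerate, however. Its similarity is not positive semidefinite, and no cut does better than it would under a constant similarity. The Gaussian similarity needs a different construction.

The closest earlier work is [2], from which we take the method of combining a Taylor expansion in the weights with the central limit theorem. Simon's lectures [11] develop stability criteria for more general risks that are sums over clusters. Later work includes the rescaled instability around a unique optimum [9] and the effect of multiple minimizers on algorithmic stability in supervised learning [7]; see [6] for a survey. We know of no earlier counterexample for the normalized cut with a positive definite similarity.

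Section 2 contains the definitions, and Section 3 states the two theorems. The proofs are outlined in Section 4 and given in Section 5.

## 2 Definitions

Let $P$ be a distribution with finite support $F$ and probability vector $\mu$. A *clustering* is a partition of $F$ into $k\ge 2$ non-empty clusters. An i.i.d. sample $S$ of size $m$ is described by its vector $w$ of relative frequencies. The *Hamming distance* $d_P(\mathcal C,\mathcal D)$ is the probability that two independent points share a cluster in exactly one of $\mathcal C$ and $\mathcal D$.

**Definition 1 (Stability [1, 2]).** *An algorithm $\mathcal A$ is* stable *on $P$ if $\mathbb E\,d_P(\mathcal A(S_1),\mathcal A(S_2))\to0$ as $m\to\infty$, where $S_1,S_2$ are independent samples of size $m$. Otherwise it is* unstable.

**Definition 2 (Cut Risks).** *For a symmetric similarity $K$ on $F$, let*

$$\operatorname{cut}_w(A,B)=\sum_{x\in A,\,x'\in B}w_xw_{x'}K(x,x'),\qquad \operatorname{vol}_w(A)=\operatorname{cut}_w(A,F).$$

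*The* normalized cut *(for positive $K$) and the* ratio cut *are*

$$\operatorname{Ncut}(w,\mathcal C)=\sum_{A\in\mathcal C}\frac{\operatorname{cut}_w(A,F\setminus A)}{\operatorname{vol}_w(A)},\qquad
\operatorname{Rcut}(w,\mathcal C)=\sum_{A\in\mathcal C}\frac{\operatorname{cut}_w(A,F\setminus A)}{w(A)} .$$

The *Gaussian similarity* is $K(x,x')=\exp(-\|x-x'\|^2)$. Other bandwidths are obtained by rescaling the points.

A clustering is *optimal* if it minimizes the risk at $\mu$, and *empirically optimal* if it does so at $w$. As in [2], the empirical risk is thus the risk of the empirical distribution. In particular, volumes include the similarity of a sample point to itself. A *risk-minimizing* algorithm returns an empirically optimal clustering. Samples that miss a point of $F$ have vanishing probability, and the algorithm may treat them arbitrarily.

**Definition 3 (Hidden Tie).** *$P$ has a* hidden tie *if it has at least two optimal clusterings, and one of them is the only empirically optimal clustering with probability tending to one.*

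A hidden tie makes every risk-minimizing algorithm stable, whatever its tie-breaking rule.

## 3 Stability of Cut Minimizing Algorithms

The main theorem of [2] implies that k-means has no hidden ties on finite supports. The normalized cut does have them.

**Theorem 4.** *Let $k\ge3$ and $\delta>0$. For the normalized cut with the Gaussian similarity, there is a finitely supported distribution $P$ in a Euclidean space such that:*

1. *$P$ has exactly two optimal clusterings, $\mathcal C$ and $\mathcal D$;*
2. *with probability tending to one, $\mathcal C$ is the only empirically optimal clustering, so every risk-minimizing algorithm is stable on $P$;*
3. *$d_P(\mathcal C,\mathcal D)>1-\frac1{k-1}-\delta$.*

*Properties 1 and 2 can be obtained with $4k-3$ support points.*

For $k=3$, nine points therefore suffice. There is no conflict with the reduction to weighted kernel k-means. That reduction uses the degrees of the points, and the degrees are recomputed from each sample.

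**Theorem 5.** *Consider the ratio cut, with any symmetric similarity, any $k\ge2$ and any finitely supported $P$. Let $\mathcal C,\mathcal D$ be optimal. Either $\operatorname{Rcut}(w,\mathcal C)=\operatorname{Rcut}(w,\mathcal D)$ for all positive $w$, or*

$$\liminf_{m\to\infty}\Pr\big[\operatorname{Rcut}(w,\mathcal C)<\operatorname{Rcut}(w,\mathcal D)\big]\ \ge\ c_*:=\tfrac14\,9^{-6}.$$

*Hence $P$ has no hidden tie. If the optimal clusterings do not all have the same risk function, every risk-minimizing algorithm is unstable.*

The first alternative does occur, for instance when $K$ is constant.

## 4 Proof Outline

Let $f$ be the difference between the risks of two optimal clusterings, as a function of the weights. The key lemma of [2] says that for k-means, $f$ has a non-zero gradient or an indefinite Hessian at $\mu$. We construct an instance in which the gradient vanishes and the Hessian is semidefinite and non-zero.

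**Step 1:** We build a weighted graph on $3k-2$ vertices with a symmetry that exchanges two partitions $\mathcal C$ and $\mathcal D$. We tune five parameters so that both the gradient and the Hessian of $f$ vanish (Lemmas 7 and 8).

**Step 2:** Adding a small internal weight to a cluster $A$ lowers the normalized cut at the rate $\operatorname{cut}(A,F\setminus A)/\operatorname{vol}(A)^2$. In Lemma 9 we show that, for certain vertices, this rate is strictly larger for their cluster in $\mathcal C$ than for their cluster in $\mathcal D$.

**Step 3:** We show that $\mathcal C$ and $\mathcal D$ are the only optimal partitions, and that the graph comes from the Gaussian similarity (Lemmas 10 and 11).

**Step 4:** We break the symmetry by replacing the vertices of Step 2 with clouds of points, keeping the tie exact (Lemma 12). A sample covers each cloud unevenly, and unevenness can only increase the internal weight of a cloud. By Step 2 this favors $\mathcal C$, and by Step 1 nothing else acts at the same order (Lemma 13).

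For Theorem 5 we show that a non-zero $f$ has a non-zero Taylor term of degree at most six (Lemma 14). The empirical ratio cut is unbiased up to an exponentially small error. The first non-zero term therefore has Gaussian mean zero and takes both signs (Lemma 15).

## 5 The Technical Lemmas

Let $M$ be a symmetric matrix with positive entries, indexed by a finite set $I$. Write $M(A,B)$ for the sum of the entries in $A\times B$. For a vector $z$ of positive multipliers, put

$$a_A(z)=\sum_{u,u'\in A}z_uz_{u'}M(u,u'),\qquad v_A(z)=\sum_{u\in A,\,u'\in I}z_uz_{u'}M(u,u'),\qquad G(z,\mathcal C)=\sum_{A\in\mathcal C}\frac{a_A(z)}{v_A(z)} .$$

An omitted $z$ means $z=\mathbf 1$. The following is immediate from the definitions.

**Observation 6 (Matrix Form).** *If $M(x,x')$ is proportional to $\mu_x\mu_{x'}K(x,x')$ and $z_x=w_x/\mu_x$, then $\operatorname{Ncut}(w,\mathcal C)=k-G(z,\mathcal C)$. Moreover, at $z=\mathbf 1$,*

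$$\partial_u a_A=2M(u,A)\,1_{u\in A},\qquad \partial_u v_A=M(u,A)+M(u,I)\,1_{u\in A}.$$

**The graph.** Fix $k\ge3$. Implied constants may depend on $k$. Set

$$n=k-2,\quad \xi=\frac1{2k},\quad \rho=\frac12+\xi,\quad U=\frac{12k}{k+1},\quad r_*=\frac4{k+1},\quad s_*=\frac{4(3k+1)}{k+1}.$$

These numbers satisfy

$$\rho U=6,\qquad U=8+nr_*\ge9,\qquad s_*=2U-12+4r_*,\qquad (k-1)\xi=1-\rho .$$

The set $I$ consists of *heavy* vertices $h_0,\dots,h_{k-1}$ and *light* vertices $b_i,b_i'$ for $1\le i\le k-1$. The clusters of $\mathcal C$ are

$$C_0=\{h_0,b_1,\dots,b_{k-1}\},\qquad C_i=\{h_i,b_i'\}\quad(1\le i\le k-1).$$

We abbreviate $a_{C_i},v_{C_i}$ to $a_i,v_i$. The partition $\mathcal D$ is obtained by exchanging every $b_i$ with $b_i'$.

The matrix $M$ is invariant under this exchange and under permutations of the indices $1,\dots,k-1$. For distinct $i,j\ge1$ and a small $\epsilon>0$, let

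$$\begin{aligned}
M(b_i,b_i)&=\epsilon, & M(b_i,h_0)&=p=3\epsilon,\\
M(b_i,h_i)&=q=\hat q\epsilon, & M(b_i,h_j)&=r=\hat r\epsilon,\\
M(b_i,b_j)&=s=\hat s\epsilon^2, & M(b_i,b_i')=M(b_i,b_j')&=\tau=\hat\tau\epsilon^2 .
\end{aligned}$$

Every light vertex has degree $\pi=\epsilon+p+q+nr+ns+(k-1)\tau$.

The four kinds of entries between heavy vertices are fixed by prescribing four block sums. With two more parameters $y$ and $\Delta$, we require

$$\begin{aligned}
M(C_0,C_i)&=X=\frac{1-\rho+\Delta}{(k-1)y^2}, & M(C_i,C_j)&=Y=\frac{1-\rho-X}{n},\\
a_0&=\frac1y-(k-1)X, & a_i&=\rho .
\end{aligned}$$

Then $v_0=1/y$ and $v_i=1$ for $i\ge1$. Also

$$\frac{v_0-a_0}{v_0^2}-\frac{v_i-a_i}{v_i^2}=\Delta,\qquad g:=\frac{a_0}{v_0^2}-\frac{a_i}{v_i^2}=y-1-\Delta. \tag{1}$$

We work near the *base point* $(\Delta,y,\hat q,\hat r,\hat s)=(0,1,3,r_*,s_*)$. There, at $\epsilon=0$, the heavy block has diagonal entries $\rho$ and off-diagonal entries $\xi$. So $M$ is positive near the base point when $\epsilon,\hat\tau>0$ are small.

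Write the multipliers as $z(h_i)=\kappa_i$, $z(b_i)=\beta_i+t_i$ and $z(b_i')=\beta_i-t_i$. Define

$$\Psi(\kappa,\beta)=\frac{\partial G(z,\mathcal C)}{\partial t_1}\Big|_{t=0}.$$

We use the abbreviations

$$\sigma=s-\tau,\quad E=\pi+\epsilon-\tau,\quad \bar E=E+n\sigma,\quad H_0=\epsilon+p+ns,\quad H_1=\epsilon+q,$$

$$\Gamma_0=2y\big(\bar E(\rho+g)-H_0y\big),\qquad \Gamma_1=2(H_1-\rho E).$$

**Lemma 7 (Five Equations).** *At $\kappa=\mathbf 1$, $\beta=\mathbf 1$,*

$$\Psi=2H_0y-2H_1-\bar Eg,\tag{2}$$

$$\begin{aligned}\partial_{\beta_1}\Psi={}&2\epsilon\Delta+2H_1E-2H_0\bar Ey^2+\Gamma_0\big(\pi+H_0+p+(k-1)\tau\big)\\&+\Gamma_1(\pi+H_1+q+\tau)-2n\rho\sigma(2r+s+\tau),\end{aligned}\tag{3}$$

$$\partial_{\kappa_2}\Psi=-rg+\Gamma_0(X-p)+\Gamma_1(Y-r)-2\rho\sigma\big(\rho+(n-1)Y\big)+O(\epsilon^3),\tag{4}$$

$$\partial_{\kappa_0}\Psi=p(2y-g)-2\bar Ey^2a_0+\Gamma_0(v_0+a_0)+\Gamma_1X+O(\epsilon^2),\tag{5}$$

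$$\partial_{\beta_2}\Psi=2s(y-g)-2H_0\bar Ey^2+\Gamma_0(\pi+H_0+p)+2r\Gamma_1+O(\epsilon^3).\tag{6}$$

*All five are polynomials in $\epsilon$ whose coefficients are analytic in the other parameters. If all five vanish, then*

$$G(z,\mathcal C)-G(z,\mathcal D)=O(\|z-\mathbf 1\|^3).\tag{7}$$

*Proof.* Sums over $j$ run over $2,\dots,k-1$. Let

$$E(\kappa,\beta)=2\epsilon\beta_1+p\kappa_0+q\kappa_1+r\sum_j\kappa_j+(s+\tau)\sum_j\beta_j ,$$

which equals $E$ at $\mathbf 1$. At $t=0$, the $t_1$-derivatives of $v_0$, $v_1$ and $v_j$ are $E(\kappa,\beta)+\sigma\sum_j\beta_j$, $-E(\kappa,\beta)$ and $-\sigma\beta_j$. With $\gamma_i=a_i/v_i^2$, this gives

$$\Psi=\frac{2(\epsilon\beta_1+p\kappa_0+s\sum_j\beta_j)}{v_0}-\frac{2(\epsilon\beta_1+q\kappa_1)}{v_1}-E(\kappa,\beta)(\gamma_0-\gamma_1)-\sigma\sum_j\beta_j(\gamma_0-\gamma_j),$$

and hence (2). At $\mathbf 1$, the partial derivatives of this expression with respect to $a_0,v_0,a_1,v_1,a_j,v_j$ are

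$$-\bar Ey^2,\quad \Gamma_0,\quad E,\quad \Gamma_1,\quad \sigma,\quad -2\rho\sigma .$$

Observation 6 gives the following derivatives. All others of the $a_i$ vanish.

- In the direction $\beta_l$: $\partial a_0=2H_0$, $\partial v_0=\pi+H_0+p+(k-1)\tau$, $\partial a_l=2H_1$, $\partial v_l=\pi+H_1+q+\tau$, and $\partial v_i=2r+s+\tau$ for $i\ne0,l$.
- In the direction $\kappa_2$: $\partial v_0=X-p+O(\epsilon^2)$, $\partial a_2=2\rho+O(\epsilon)$, $\partial v_2=1+\rho+O(\epsilon)$, and $\partial v_i=Y-r+O(\epsilon^2)$ for $i\ne0,2$.
- In the direction $\kappa_0$: $\partial a_0=2a_0+O(\epsilon)$, $\partial v_0=v_0+a_0+O(\epsilon)$, and $\partial v_i=X+O(\epsilon)$ for $i\neq0$.

The chain rule now yields (3)–(6). Polynomial dependence on $\epsilon$ holds because the denominators $v_i$ do not depend on $\epsilon$ at $z=\mathbf 1$.

Suppose all five vanish. By symmetry, so do $\partial_{\kappa_j}\Psi$ and $\partial_{\beta_j}\Psi$ for all $j\ge2$. Since $\Psi$ is homogeneous, Euler's identity gives $\partial_{\kappa_1}\Psi=0$. The same conclusions hold with any $t_i$ in place of $t_1$. Passing from $\mathcal C$ to $\mathcal D$ replaces $t$ by $-t$. The difference in (7) is therefore odd in $t$, and all its derivatives of order at most two vanish at $\mathbf 1$. □

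**Lemma 8 (Solving the Equations).** *There are analytic functions $\Delta,y,\hat q,\hat r,\hat s$ of $(\epsilon,\hat\tau)$ near $(0,0)$ that make (2)–(6) vanish and equal the base point when $\epsilon=0$.*

*Proof.* Divide (2)–(5) by $\epsilon$ and (6) by $\epsilon^2$. The quotients are analytic. Put

$$\hat E=5+\hat q+n\hat r,\qquad \hat\Gamma_0=2y\big(\hat E(\rho+g)-4y\big),\qquad \hat\Gamma_1=2(1+\hat q-\rho\hat E).$$

At $\epsilon=0$ the quotients do not involve $\hat\tau$, and they are

$$\begin{aligned}
e_1&=8y-2-2\hat q-\hat Eg,\\
e_2&=2\Delta,\\
e_3&=-\hat rg+\hat\Gamma_0X+\hat\Gamma_1Y,\\
e_4&=3(2y-g)-2\hat Ey^2a_0+\hat\Gamma_0(v_0+a_0)+\hat\Gamma_1X,\\
e_5&=2\hat s(y-g)-8\hat Ey^2+\hat\Gamma_0(\hat E+6)+2\hat r\hat\Gamma_1 .
\end{aligned}$$

At the base point, $\hat E=U$, $\hat\Gamma_0=4$, $\hat\Gamma_1=-4$, $X=Y=\xi$ and $a_0=\rho$. So all five vanish there.

Consider a vector in the kernel of their Jacobian at the base point. From $e_2$ we get $d\Delta=0$, and from $e_1$ we get $2\,d\hat q=(8-U)\,dy$. It follows that

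$$d(\hat\Gamma_0+\hat\Gamma_1)=(U+4)\,dy,\qquad d(X-Y)=-2\xi(1+1/n)\,dy .$$

Hence

$$de_3=\big[-r_*+\xi(U+4)-8\xi(1+1/n)\big]\,dy=-\frac{6}{n(k+1)}\,dy, \tag{8}$$

so $dy=d\hat q=0$. Next, $de_4=2\rho(\rho-\xi)\,d\hat E=\rho n\,d\hat r$, so $d\hat r=0$. Finally $de_5=2\,d\hat s$. The Jacobian is invertible, and the analytic implicit function theorem applies. □

From now on the parameters are those of Lemma 8.

**Lemma 9 (Unequal Rates).** *We have $\Delta=\epsilon^2\nu(\epsilon,\hat\tau)$, where $\nu$ is analytic and $\nu(0,0)>0$.*

*Proof.* By Lemma 8, $y-1$ and $g$ are $O(\epsilon)$. The vanishing of (2) gives $H_1-H_0=O(\epsilon^2)$. Hence $q-p$ and $\Gamma_0+\Gamma_1$ are also $O(\epsilon^2)$. The vanishing of (3) then gives $\epsilon\Delta=O(\epsilon^3)$, which proves the factorization.

Set $\hat\tau=0$ and write $y=1+y_1\epsilon+O(\epsilon^2)$, so that $g=y_1\epsilon+O(\epsilon^2)$. Put

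$$S_1=\rho s_*=6+2/k\in(6,7),\qquad S_2=4(3-r_*)\in[8,12).$$

From (2) and the definitions, up to $O(\epsilon^3)$,

$$2(H_1-H_0)=(8-U)y_1\epsilon^2,\qquad \Gamma_0+\Gamma_1=\big((U+4)y_1+2nS_1\big)\epsilon^2 .$$

In (4), the terms in $y_1$ combine as in (8). The coefficient of $\epsilon^2$ is thus

$$-\frac{6y_1}{n(k+1)}+2n\xi S_1-S_2-2S_1\big(\rho+(n-1)\xi\big)=-\frac{6y_1}{n(k+1)}-S_1-S_2 .$$

It vanishes, so $y_1=-n(k+1)(S_1+S_2)/6<-9n$.

In (3) we use $q-p=H_1-H_0+ns$. The coefficient of $\epsilon^3$ is

$$\begin{aligned}
2\nu(0,0)&+\big[(8-U)Uy_1-16Uy_1-8ns_*\big]+(U+6)\big((U+4)y_1+2nS_1\big)\\
&-4\big((8-U)y_1+ns_*\big)-4nS_1r_* .
\end{aligned}$$

Since $US_1=6s_*$, this equals $2\nu(0,0)+(6U-8)y_1+nS_1S_2$. It too vanishes, so $2\nu(0,0)>46\cdot9n-84n>0$. □

**Lemma 10 (Exactly Two Optima).** *For all sufficiently small $\epsilon,\hat\tau>0$, the partitions $\mathcal C$ and $\mathcal D$ are the only maximizers of $G$ among partitions of $I$ into at most $k$ clusters.*

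*Proof.* By symmetry $G(\mathcal C)=G(\mathcal D)$, and this value tends to $(k+1)/2$ as $\epsilon\to0$. We compare a competitor with $\mathcal C$ at three orders of magnitude.

*Order 1.* The contribution of a cluster with $j\ge1$ heavy vertices tends to $\frac12+j\xi$. That of a cluster with only light vertices tends to $1/(U-1)\le\frac18$. If the heavy vertices occupy $k'<k$ clusters, the limit of $G$ is at most $(k'+1)/2+(k-k')/8<(k+1)/2$. So we may assume that cluster $i$ contains $h_i$, for each $i$.

*Order $\epsilon$.* Suppose that cluster $i$ has $j_i$ more light vertices than $C_i$, and internal weight $a_i+\alpha_i$. Then $\sum_ij_i=0$, and the change in $G$ is exactly

$$\sum_{i=0}^{k-1}\frac{\alpha_i-(a_i/v_i)j_i\pi}{v_i+j_i\pi}. \tag{9}$$

This is $\sum_i\alpha_i+O(\epsilon^2)$. Each $b_i$ or $b_i'$ lying outside clusters $0$ and $i$ contributes $-2(3-r_*)\epsilon+O(\epsilon^2)$, and all other contributions are $O(\epsilon^2)$. So we may assume there is no such vertex.

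*Order $\epsilon^2$.* Let cluster $0$ contain $l$ of the $b_i$ and $l'$ of the $b_i'$, so that $l+l'=k-1+j_0$. Then

$$\begin{aligned}
\alpha_0&=j_0(\epsilon+2p)+s\big[l(l-1)+l'(l'-1)-(k-1)n\big]+O(\tau),\\
\alpha_i&=j_i(\epsilon+2q)+O(\tau)\qquad(i\ge1).
\end{aligned}$$

Put $J_0=\epsilon+2p-(a_0/v_0)\pi$ and $J_1=\epsilon+2q-\rho\pi$. Both equal $(1+\rho)\epsilon+O(\epsilon^2)$. Subtracting the vanishing quantity (2) and using Lemma 9, we get

$$yJ_0-J_1=-\epsilon(y-1)-2nsy+(\bar E-\pi)g=-2ns+O(\epsilon^3).$$

Therefore (9), divided by $\epsilon^2$, equals

$$s_*\big(j_0^2+j_0-2ll'\big)-\Lambda\sum_{i=0}^{k-1}j_i^2+O(\epsilon+\hat\tau),\qquad \Lambda=(1+\rho)(U-1)=\frac{11k-1}{8k}\,s_*>s_* .$$

Since $j_0=-\sum_{i\ge1}j_i\le\sum_{i\ge1}j_i^2$, the main term is at most $-(\Lambda-s_*)\sum_ij_i^2-2s_*ll'$. This is negative unless all $j_i=0$ and $ll'=0$. In that case the competitor is $\mathcal C$ or $\mathcal D$. □

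Call $M$ *Gaussian* if its entrywise logarithm is positive definite on the vectors with coordinate sum zero. This is an open condition. Following Schoenberg [8], let $\Pi$ be the orthogonal projection onto those vectors, and choose points $x_u$ with Gram matrix $\frac12\Pi(\log M)\Pi$. The points are distinct, and

$$M(u,u')=\sqrt{M(u,u)}\sqrt{M(u',u')}\;e^{-\|x_u-x_{u'}\|^2}. \tag{10}$$

In particular, a Gaussian $M$ is positive semidefinite.

**Lemma 11 (Gaussian Realization).** *For each fixed small $\hat\tau>0$, the matrix $M$ is Gaussian for all sufficiently small $\epsilon>0$.*

*Proof.* Let $L=\log(1/\epsilon)$, and let $\iota$ be the indicator vector of the light vertices. Then

$$\log M=-L(\iota\mathbf 1^T+\mathbf 1\iota^T)+L\operatorname{diag}(\iota)+B_\epsilon ,$$

where $B_\epsilon$ converges to a finite matrix $B_0$ as $\epsilon\to0$. The first term contributes nothing on vectors with sum zero.

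Suppose the lemma fails. Then along a sequence $\epsilon\to0$ there are unit vectors with sum zero on which the quadratic form of $\log M$ is non-positive. Their light coordinates must tend to zero. A limit point $\zeta$ is a unit vector with sum zero, supported on the heavy vertices, with $\zeta^TB_0\zeta\le0$. But for such a vector $\zeta^TB_0\zeta=\log(\rho/\xi)>0$. □

**The distribution.** Fix $\hat\tau$, and then $\epsilon$, so that $\Delta>0$ and Lemmas 10 and 11 apply. Let $G^*=G(\mathcal C)$. Let $\lambda>0$ be the gap between $G^*$ and the next value of $G$ in Lemma 10, and let $\pi_0$ be the least degree in $M$.

Let $M^\eta$ be $M$ with every entry $M(b_i,b_i)$ lowered by $\eta$. The entries $M(b_i',b_i')$ are unchanged. Choose $0<\eta<\min(\epsilon,\lambda\pi_0/k^2)$ so small that $M^\eta$ is Gaussian. Realize $M^\eta$ as in (10), by points $x_u$ with masses $\sqrt{M^\eta(u,u)}$.

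Let $N\ge2$, and define $R>0$ by $(\epsilon-\eta)(e^{2R^2}-1)=\eta N$. Replace each point $x_{b_i}$ by a *cloud* of $N$ points $x_{b_i}+R\,\mathbf e_{i,l}$, $1\le l\le N$, where all the $\mathbf e_{i,l}$ are orthonormal vectors in new dimensions. Give each cloud point the mass $e^{R^2}\sqrt{\epsilon-\eta}/N$. Normalizing the masses gives $P$. We regard $\mathcal C$ and $\mathcal D$ as clusterings of its support that keep the clouds whole.

Let $N_u$ be the number of points that represent $u\in I$. If $x$ represents $u$ and $x'$ represents $u'$, the product of their masses and their similarity is

$$\widetilde M(x,x')=\frac{M^\eta(u,u')}{N_uN_{u'}}+\frac\eta N\,1[x=x'\text{ is a cloud point}]. \tag{11}$$

Summing $\widetilde M$ over the clouds gives back $M$. Write $\widetilde G$ for the function $G$ of the matrix $\widetilde M$.

**Lemma 12 (The Tie Survives).** *For every $N\ge2$, the optimal clusterings of $P$ are exactly $\mathcal C$ and $\mathcal D$.*

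*Proof.* Both have $\widetilde G=G^*$. For any clustering, let $\theta_A(u)$ be the fraction of the representatives of $u$ that lie in the cluster $A$. By (11), $A$ has volume $v_A=\theta_A^TM\mathbf 1$, and

$$\widetilde G=\sum_A\frac{\theta_A^TM\theta_A}{\theta_A^TM\mathbf 1}+\eta\sum_A\sum_{i=1}^{k-1}\frac{\theta_A(b_i)\big(1-\theta_A(b_i)\big)}{v_A}. \tag{12}$$

Since $M$ is positive semidefinite, the first sum is convex in $\theta$, an empty cluster contributing zero. Send each whole cloud $i$, independently, to cluster $A$ with probability $\theta_A(b_i)$. By Jensen's inequality, the first sum is at most the expected value of $G$ on the resulting partition of $I$.

Suppose first that the points outside the clouds are grouped neither as in $\mathcal C$ nor as in $\mathcal D$. Then the first sum is at most $G^*-\lambda$. Since $v_A\ge\pi_0\theta_A(b_i)$, the second term is at most $\eta k^2/\pi_0<\lambda$.

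Now suppose they are grouped as in $\mathcal C$; the case of $\mathcal D$ is the same. Let $\vartheta$ be the largest fraction of a cloud that is misplaced relative to $\mathcal C$. The random partition is non-optimal with probability at least $\vartheta$, so the first sum is at most $G^*-\lambda\vartheta$. Every cluster contains a heavy point, so $v_A\ge\pi_0$. Also $\sum_A\theta_A(b_i)(1-\theta_A(b_i))\le2\vartheta$ for each $i$. The second term is therefore at most $2k\eta\vartheta/\pi_0$, which is less than $\lambda\vartheta$ unless $\vartheta=0$. □

**Lemma 13 (The Tie Is Hidden).** *With probability tending to one, $\mathcal C$ is the only empirically optimal clustering.*

*Proof.* By the law of large numbers and Lemma 12, it suffices to compare $\mathcal C$ with $\mathcal D$. Put $z_x=w_x/\mu_x$. Let $\bar z\in\mathbb R^I$ be obtained by averaging $z$ over each cloud, and let

$$V_i(z)=\frac1N\sum_{x\in\text{cloud }i}\big(z_x-\bar z_{b_i}\big)^2 .$$

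Consider a cluster that splits no cloud. By (11), its internal weight and volume under $(\widetilde M,z)$ are those under $(M,\bar z)$, each increased by $\eta V_i(z)$ for every cloud $i$ it contains. Increasing both $a$ and $v$ by a small amount raises $a/v$ at the rate $(v-a)/v^2$. In $\mathcal C$, cloud $i$ lies in a cluster with $(a,v)=(a_0,v_0)$ at $z=\mathbf 1$. In $\mathcal D$, it lies in one with $(a,v)=(a_i,v_i)$. So (1) and (7) give

$$\widetilde G(z,\mathcal C)-\widetilde G(z,\mathcal D)=\eta\Delta\sum_{i=1}^{k-1}V_i(z)+O(\|z-\mathbf 1\|^3).$$

By the central limit theorem, $\sqrt m(w-\mu)$ converges in distribution to a centered Gaussian vector $Z$ that is non-degenerate on the hyperplane $\sum_xZ_x=0$. Hence

$$m\big(\operatorname{Ncut}(w,\mathcal D)-\operatorname{Ncut}(w,\mathcal C)\big)\ \longrightarrow\ \eta\Delta\sum_iV_i(Z/\mu)$$

in distribution. Since $\Delta>0$ and $N\ge2$, the limit is almost surely positive. □

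*Proof of Theorem 4.* Lemmas 12 and 13 give properties 1 and 2. The support has $2k-1+(k-1)N$ points, which is $4k-3$ for $N=2$. Before normalization, each cloud has mass $\sqrt{\epsilon-\eta+\eta N}$, and the other masses do not depend on $N$. So the probability of each cloud tends to $1/(k-1)$ as $N\to\infty$. Points of different clouds are together in $\mathcal C$ and apart in $\mathcal D$, which gives property 3. □

We turn to the ratio cut. Let $\mathcal C,\mathcal D$ now be any two optimal clusterings for it, and put

$$f(w)=\operatorname{Rcut}(w,\mathcal D)-\operatorname{Rcut}(w,\mathcal C),\qquad \varphi_A(w)=\frac{\operatorname{cut}_w(A,F\setminus A)}{w(A)} .$$

**Lemma 14 (Six Derivatives Suffice).** *If all Taylor terms of $f$ at $\mu$ of degree at most six vanish, then $f\equiv0$.*

*Proof.* Let $\ell_A(\zeta)=\zeta(A)/\mu(A)$. Division of the quadratic numerator gives

$$\varphi_A(\mu+\zeta)=(\text{an affine function of }\zeta)+\frac{Q_A(\zeta)}{1+\ell_A(\zeta)}$$

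for a quadratic form $Q_A$. The Taylor term of degree six is $Q_A\ell_A^4$. We need two facts about it.

First, if $x\notin A$, then $\varphi_A$ is affine in $w_x$, so $\partial_x^2(Q_A\ell_A^4)=0$.

Second, if $Q_A\neq0$, then no product of at most four derivatives in variables of $A$ annihilates $Q_A\ell_A^4$. Indeed, applied to a non-zero multiple of $\ell_A$, such a derivative lowers the multiplicity of the factor $\ell_A$ by exactly one.

Clusters common to $\mathcal C$ and $\mathcal D$ cancel in $f$. Let $A$ be one of the remaining clusters, and suppose it contains points $x,x'$ that the other clustering separates. No other cluster of either clustering contains both points. Applying $\partial_x^2\partial_{x'}^2$ to the degree-six term of $f$ therefore shows that $Q_A=0$.

Otherwise $A$ is strictly contained in a cluster $B$ of the other clustering, and $Q_B=0$ by the case just treated. Applying $\partial_x^2$ for some $x\in A$ again gives $Q_A=0$. Thus $f$ is affine, and so it is zero. □

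**Lemma 15 (Both Signs Occur).** *If $f\not\equiv0$, then $\liminf_{m\to\infty}\Pr[f(w)>0]\ge c_*$.*

*Proof.* Let $T$ be the first non-zero Taylor term of $f$ at $\mu$. Since $f(\mu)=0$, Lemma 14 shows that its degree $d$ lies between 1 and 6. The lowest-order part of Euler's identity for the homogeneous function $f$ is $\mu\cdot\nabla T=0$. So $T$ is constant in the direction $\mu$, and it does not vanish identically on the hyperplane $\sum_x\zeta_x=0$. Hence $\mathbb E\,T(Z)^2>0$, where $Z$ is the Gaussian limit of $\sqrt m(w-\mu)$.

Set $\varphi_A(w)=0$ when $w(A)=0$. Given which draws fall in $A$, the draws are independent, with laws $P(\cdot\mid A)$ and $P(\cdot\mid F\setminus A)$. So on the event $w(A)>0$,

$$\mathbb E\big[\varphi_A(w)\mid w(A)\big]=\varphi_A(\mu)\,\frac{1-w(A)}{1-\mu(A)} .$$

It follows that $\mathbb E\,\varphi_A(w)-\varphi_A(\mu)$, and hence $\mathbb Ef(w)$, is exponentially small in $m$.

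The function $f$ is bounded on the simplex, so $|f(w)|=O(\|w-\mu\|^d)$ on the whole simplex. The variables $m^{d/2}f(w)$ are thus bounded in $L^2$. They converge in distribution to $W=T(Z)$, so $\mathbb EW=0$.

We finish with the standard fourth moment argument. By hypercontractivity [5, Chapter 5], a polynomial $W$ of degree at most $d$ in jointly Gaussian variables satisfies $\mathbb EW^4\le9^d(\mathbb EW^2)^2$. Hölder's inequality then gives $(\mathbb E|W|)^2\ge9^{-d}\,\mathbb EW^2$. Since $\mathbb EW=0$,

$$\tfrac12\,\mathbb E|W|=\mathbb E\big[W1_{W>0}\big]\le\big(\mathbb EW^2\cdot\Pr[W>0]\big)^{1/2}.$$

So $\Pr[W>0]\ge9^{-d}/4\ge c_*$, and the lemma follows from convergence in distribution. □

*Proof of Theorem 5.* Lemma 15 is the stated alternative. Applied with $\mathcal C$ and $\mathcal D$ exchanged, it shows that neither case allows $\mathcal C$ to be the only empirical optimum with probability tending to one.

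Suppose the optimal clusterings do not all have the same risk function. Then each has an optimal rival with a different risk function. Non-optimal clusterings are returned with vanishing probability. So a risk-minimizing algorithm returns no clustering with probability above $1-c_*+o(1)$, and two independent runs differ with probability at least $c_*-o(1)$. Distinct clusterings are at distance at least $\min_x\mu_x^2$, so the algorithm is unstable. □

## 6 Conclusions and Discussion

Kernel k-means, the ratio cut and the normalized cut can all be run on the same Gaussian similarity. On finite supports, the first two cannot hide a tie. For $k\ge3$ the third can. In our example, every risk-minimizing algorithm keeps $k-1$ clouds together with probability tending to one, although an equally good clustering separates them all. For the normalized cut, therefore, stability does not even certify that the optimum is unique.

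The construction has limits. Like any exact tie, it requires tuned parameters. It concerns exact minimizers of the normalized cut, not the spectral relaxation. It also uses the empirical risk as defined in [2]. Deleting the diagonal of the sample's similarity matrix changes the risk at order $1/m$, which is the order that decides the tie, and Theorem 4 makes no claim about that variant.

Two questions remain. The example in the Introduction hides a tie for $k=2$, but we do not know whether the Gaussian similarity can. Our smallest Gaussian example has nine points and so lies in $\mathbb R^8$. Is there one in the plane, or on the line?
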